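# A Short Proof of the Moment Bound for Multi-hinge Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Tarigan and van de Geer (2008) bounded the expected excess risk of the multi-hinge loss minimizer, under a margin condition and a constraint on either the entropy with bracketing or the empirical entropy. We prove their theorem from first principles, with a single chaining argument for both constraints. Only one side of the empirical process matters, and on that side a chain of increasing lower brackets has sub-Gaussian links. The proof needs no adaptive truncation, peeling, contraction principle or concentration inequality for suprema. It applies to every sample size and gives explicit constants and a slightly smaller leading factor.

**Keywords:** multi-hinge classification, moment bound, fast rate, bracketing, one-sided chaining

## 1. Introduction

Let $Z_i=(X_i,Y_i)$, $i=1,\ldots,n$, be independent copies of a pair $(X,Y)$ with law $P$, where $X\in\mathbb R^d$ is a feature and $Y\in\{1,\ldots,m\}$ is its category, $m\ge2$. Write $Q$ for the law of $X$, and $P_n$ and $Q_n$ for the empirical versions of $P$ and $Q$. We abbreviate $\int g\,dP$ to $Pg$. For $f=(f_1,\ldots,f_m):\mathbb R^d\to\mathbb R^m$, the multi-hinge loss of Lee, Lin, and Wahba (2004) and its risk are

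$$l_f(x,y):=\sum_{j\ne y}\Big(f_j(x)+\frac1{m-1}\Big)_+ ,\qquad R(f):=Pl_f .$$

The Bayes rule $f^*(x)$ has the entry $1$ at a most probable category given $X=x$, and the entry $-1/(m-1)$ at the others. Put $R^*:=R(f^*)$. Given a class $\mathcal F_o\subset L_2(Q)$, the model and the estimator are

$$\mathcal F:=\Big\{f:\ \sum_{j=1}^m f_j=0,\ f_j\in\mathcal F_o\Big\},\qquad \hat f_n\in\arg\min_{f\in\mathcal F}P_nl_f .$$

As in the original paper, the estimator and the suprema that occur are taken to be measurable.

**Definition of the entropies.** *Let $\mathcal G\subset L_2(\mu)$ and $t>0$. The entropy $H(t,\mathcal G,L_2(\mu))$ is the logarithm of the least number of closed balls of radius $t$, centred in $\mathcal G$, that cover $\mathcal G$. The entropy with bracketing $H_B(t,\mathcal G,L_2(\mu))$ is the logarithm of the least number of brackets $[L,U]=\{g:L\le g\le U\}$, with $\|U-L\|_{L_2(\mu)}\le t$, that cover $\mathcal G$.*

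Tarigan and van de Geer (2008, Theorem 2) obtain a fast rate for $\mathbb E[R(\hat f_n)-R^*]$ from an exponential tail bound for a weighted empirical process. Under bracketing, they quote this tail bound from van de Geer (2000, Lemma 5.14). Under empirical entropy, they derive it from a quoted chaining inequality and a comparison of empirical and theoretical norms, using symmetrization and peeling twice each.

Bounds of this type also follow from the general theory of Massart and Nédélec (2006) and Koltchinskii (2006); see van der Laan (2026) for a recent exposition of localization. That route combines Talagrand's inequality with a local maximal inequality for each kind of entropy. For bracketing, the standard proof of the maximal inequality rests on adaptive truncation (Ossiander, 1987; Pollard, 2002; van de Geer and Lederer, 2013).

The method closest to ours is that of Liang, Rakhlin, and Sridharan (2015). For the square loss, they replace localization by a negative quadratic term, the *offset*, and then apply symmetrization, contraction and chaining. Balázs, György, and Szepesvári (2016) use a related device for other losses. We borrow the offset, and case (b) of Lemma 3 below is a version of the chaining bound of Liang et al. That bound concerns empirical covers and does not handle the bracketing constraint.

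Our main simplification is that the same chaining computation works for brackets, with no adaptive truncation. Running maxima of lower brackets form a chain with nonnegative links. We need to bound $P-P_n$ only from above, and sums of independent nonnegative variables have sub-Gaussian lower tails. Both ingredients are known. The running maxima appear, for example, in van de Geer and Lederer (2013, proof of Theorem 6), where the links are then truncated, and the lower tail bound is in Maurer (2003). The value of one-sided estimates in learning theory was stressed by Mendelson (2015). We are not aware of an earlier use of these ingredients to remove the truncation. A second simplification is identity (5), a variant of the rearrangement in Liang et al. (2015, Section 4). It replaces both the norm comparison and the contraction step.

Section 2 states the theorem. Section 3 contains the whole proof, which quotes no result from empirical process theory. The Appendix, not needed for the proof, shows that the constant depends on the parameter $\delta$ in the best possible way.

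## 2. The Moment Bound

The conditions are those of Tarigan and van de Geer (2008). In them, $\sigma>0$, $\kappa\ge1$, $A>0$ and $0<\rho<1$ are constants.

**Condition A** (Margin). *Every $f\in\mathcal F$ satisfies*

$$R(f)-R^*\ \ge\ \frac1{\sigma^\kappa}\Big(\sum_{j=1}^m\int|f_j-f_j^*|\,dQ\Big)^\kappa .$$

**Condition B1** (Entropy with bracketing). *For all $t>0$, $H_B(t,\mathcal F_o,L_2(Q))\le At^{-2\rho}$.*

**Condition B2** (Empirical entropy). *Almost surely, for all $n\ge 1$ and $t>0$, $H(t,\mathcal F_o,L_2(Q_n))\le At^{-2\rho}$.*

**Theorem 1.** *Let Condition A and one of Conditions B1 and B2 hold. Let $M>0$ be such that $|f_j-f_j^*|\le M$ for every $f\in\mathcal F$ and every $j$. Then for all $n\ge1$ and $0<\delta<1$,*

$$\mathbb E[R(\hat f_n)-R^*]\ \le\ \frac1{1-\delta}\,\inf\Big\{R(f)-R^*+C_0\,n^{-\frac{\kappa}{2\kappa-1+\rho}}:\ f\in\mathcal F\Big\},$$

*where $C_0=D^{\frac{2\kappa}{2\kappa-1+\rho}}\,\delta^{-\frac{1-\rho}{2\kappa-1+\rho}}$ and $D\geq 1$ depends only on $m$, $M$, $\sigma$, $A$ and $\rho$.*

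The proof gives $D=1+\sigma+32mMK$, where

$$K:=\frac1{1-2^{\rho-1}}\Big(9+\frac{A_o}{1-4^{-\rho}}\Big) \tag{1}$$

and $A_o=A(8M)^{-2\rho}$.

**Remark.** The original theorem has the larger factor $(1+\delta)/(1-\delta)$, so Theorem 1 implies it. Its statement does not list $\delta$ among the quantities on which $C_0$ depends, but the constant in its proof contains exactly the power of $\delta$ displayed above. The Appendix shows that this power cannot be improved, even with the larger factor.

## 3. Proof of Theorem 1

We treat the $m$ coordinates of the loss separately. For a function $h$ on $\mathbb R^d$, let $T_jh$ be the function

$$(x,y)\mapsto\frac{\mathbb 1\{y\ne j\}}{8M}\Big[\Big(h(x)+\frac1{m-1}\Big)_+-\Big(f_j^*(x)+\frac1{m-1}\Big)_+\Big],$$

clipped to the interval $[-1/8,1/8]$. The map $T_j$ preserves order, and $|T_jh-T_j\tilde h|\le|h-\tilde h|/(8M)$ pointwise. It therefore carries brackets to brackets and covers to covers. So $T_j\mathcal F_o$ inherits the assumed entropy bound, in $L_2(P)$ or $L_2(P_n)$, with $A_o=A(8M)^{-2\rho}$ in place of $A$.

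For $f\in\mathcal F$ the clipping has no effect on $T_jf_j$, and $(T_jf_j)^2\le|f_j-f_j^*|/(64M)$. With Condition A, this gives

$$l_f-l_{f^*}=8M\sum_{j=1}^mT_jf_j,\qquad \sum_{j=1}^mP(T_jf_j)^2\le\frac{\sigma}{64M}\,(R(f)-R^*)^{1/\kappa}. \tag{2}$$

Write

$$\mathcal E:=\mathbb E[R(\hat f_n)-R^*],\quad a:=\inf_{f\in\mathcal F}R(f)-R^*,\quad r_n:=n^{-\frac\kappa{2\kappa-1+\rho}},\quad\beta:=\frac{1-\rho}{2\kappa}.$$

Then $0\le a\le\mathcal E\le mM$, $r_n^{1-\beta}=n^{-1/2}$ and $C_0^{1-\beta}=D\delta^{-\beta}$. Since $C_0\ge1$, we may assume that $\mathcal E>r_n$. Set

$$\varepsilon:=\mathcal E^{1/(2\kappa)},\qquad\lambda:=n^{-1/2}\varepsilon^{-1-\rho}.$$

As $\kappa\ge1$ and $r_n\le1$, we have $\varepsilon^{1+\rho}\ge r_n^{(1+\rho)/(2\kappa)}\ge r_n^{1-\beta}$. Hence $\lambda\le1$.

For each fixed $f\in\mathcal F$, the definition of $\hat f_n$ gives

$$\mathbb E\,P_n(l_{\hat f_n}-l_{f^*})\le\mathbb E\,P_n(l_f-l_{f^*})=R(f)-R^*.$$

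Take the infimum over $f$. Then use the identity in (2), Lemma 2 below for each class $T_j\mathcal F_o$, and the inequality in (2):

$$\begin{aligned}
\mathcal E-a&\le\mathbb E\,(P-P_n)(l_{\hat f_n}-l_{f^*})\\
&\le 8M\sum_{j=1}^m\Big(8\lambda\,\mathbb E\,P(T_j\hat f_{n,j})^2+4K\lambda\varepsilon^2\Big)\\
&\le\sigma\lambda\,\mathbb E\big[(R(\hat f_n)-R^*)^{1/\kappa}\big]+32mMK\lambda\varepsilon^2 .
\end{aligned}$$

By Jensen's inequality, the last expectation is at most $\mathcal E^{1/\kappa}=\varepsilon^2$. As in the original proof, we finish with Young's inequality:

$$\mathcal E-a\ \le\ D\lambda\varepsilon^2=D\,\mathcal E^\beta r_n^{1-\beta}=(\delta\mathcal E)^\beta(C_0r_n)^{1-\beta}\ \le\ \delta\mathcal E+C_0r_n .$$

Rearranging gives the theorem. ■

It remains to prove the following maximal inequality.

**Lemma 2.** *Let $\mathcal G$ be a class of functions with values in $[-1/8,1/8]$. Suppose that $H_B(t,\mathcal G,L_2(P))\le A_ot^{-2\rho}$ for all $t>0$, or that almost surely $H(t,\mathcal G,L_2(P_n))\le A_ot^{-2\rho}$ for all $t>0$. Let $\varepsilon>0$ satisfy $\lambda:=n^{-1/2}\varepsilon^{-1-\rho}\le1$. Then, with $K$ as in (1),*

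$$\mathbb E\sup_{g\in\mathcal G}\big[(P-P_n)g-8\lambda Pg^2\big]\le4K\lambda\varepsilon^2 . \tag{3}$$

**Proof.** Under bracketing, (3) follows at once from Lemma 3(a) below. Under empirical entropy, associate with each $g\in\mathcal G$ the function

$$v:=g/2-2\lambda g^2, \tag{4}$$

and let $\mathcal V$ be the resulting class. On $[-1/8,1/8]$ the map $t\mapsto t/2-2\lambda t^2$ has derivative in $[0,1]$. Hence $|v|\le|g|$, and $\mathcal V$ satisfies the same entropy bound as $\mathcal G$. Expanding (4) gives

$$(P-P_n)g-8\lambda Pg^2=2\big[(P-P_n)v-2\lambda(P+P_n)g^2\big]. \tag{5}$$

Replacing $g^2$ by $v^2$ can only increase the right side.

Now symmetrize. Let $P_n'$ be the empirical measure of an independent copy $Z_1',\ldots,Z_n'$ of the sample. Let $s_1,\ldots,s_n$ be independent uniform signs, independent of both samples. By (5) and Jensen's inequality, the left side of (3) is at most

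$$\begin{aligned}
&2\,\mathbb E\sup_{v\in\mathcal V}\big[(P_n'-P_n)v-2\lambda(P_n'+P_n)v^2\big]\\
&\qquad=2\,\mathbb E\sup_{v\in\mathcal V}\Big[\frac1n\sum_{i=1}^ns_i\big(v(Z_i')-v(Z_i)\big)-2\lambda(P_n'+P_n)v^2\Big]\\
&\qquad\le4\,\mathbb E\sup_{v\in\mathcal V}\Big[\frac1n\sum_{i=1}^ns_iv(Z_i)-2\lambda P_nv^2\Big].
\end{aligned}$$

The equality holds because exchanging $Z_i$ and $Z_i'$ changes neither the joint law nor $P_n'+P_n$. The inequality splits the supremum into two suprema with the same law. Lemma 3(b), applied conditionally on $Z_1,\ldots,Z_n$, now gives (3). ■

**Lemma 3** (One-sided chaining). *Let $\mathcal G$ be a class of functions with values in $[-1,1]$. Consider either of the following settings.*

*(a) $Wu:=(P-P_n)u$, $\mu:=P$, and $H_B(t,\mathcal G,L_2(\mu))\le A_ot^{-2\rho}$ for all $t>0$.*

*(b) $Wu:=n^{-1}\sum_{i=1}^ns_iu(z_i)$ for fixed points $z_i$ and independent uniform signs $s_i$, $\mu$ is the empirical measure of the $z_i$, and $H(t,\mathcal G,L_2(\mu))\le A_ot^{-2\rho}$ for all $t>0$.*

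*Write $\|\cdot\|$ for the $L_2(\mu)$-norm. If $\varepsilon>0$ satisfies $\lambda:=n^{-1/2}\varepsilon^{-1-\rho}\le1$, then, with $K$ as in (1),*

$$\mathbb E\sup_{g\in\mathcal G}\big[Wg-2\lambda\|g\|^2\big]\le K\lambda\varepsilon^2 .$$

**Proof.** For $k\ge0$ put $\varepsilon_k:=2^{-k}\varepsilon$ and $\lambda_k:=n^{-1/2}\varepsilon_k^{-1-\rho}$. Fix a minimal cover of $\mathcal G$ at each scale $\varepsilon_k$, by brackets in (a) and by balls in (b). Assign to each $g\in\mathcal G$ one member of each cover that contains it, and define $g_k$ as follows.

- In (a), $g_k:=\max(-1,L_0,\ldots,L_k)$, where $L_i$ is the lower end of the bracket assigned to $g$ at scale $\varepsilon_i$. Thus $-1\le g_0\le g_1\le\cdots\le g$.
- In (b), $g_k$ is the centre of the ball assigned to $g$ at scale $\varepsilon_k$.

In both cases

$$W(g-g_k)\le\mu|g-g_k|\le\|g-g_k\|\le\varepsilon_k, \tag{6}$$

where in (a) the first inequality uses $P_n(g-g_k)\ge0$. Hence the links $u_0:=g_0$ and $u_k:=g_k-g_{k-1}$ satisfy

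$$\|u_0\|^2\le2\|g\|^2+2\varepsilon_0^2,\qquad\|u_k\|^2\le9\varepsilon_k^2\quad(k\ge1). \tag{7}$$

The link $u_k$ is determined by the assignments at scales $\varepsilon_0,\ldots,\varepsilon_k$. As $g$ varies, it therefore ranges over a finite nonrandom set $\mathcal U_k$ with

$$\log|\mathcal U_k|\le A_o\sum_{i=0}^k\varepsilon_i^{-2\rho}\le\frac{A_o}{1-4^{-\rho}}\,\varepsilon_k^{-2\rho}=\frac{A_o}{1-4^{-\rho}}\,n\lambda_k^2\varepsilon_k^2 .$$

We claim that

$$\mathbb E\exp(n\lambda_kWu)\le\exp(n\lambda_k^2\|u\|^2)\qquad\text{for all }u\in\mathcal U_k . \tag{8}$$

In (b), this follows from independence and $\cosh t\le e^{t^2}$. In (a), we have $\lambda_ku\ge-1$. For $k=0$ this holds because $\lambda\le1$ and $u\ge-1$. For $k\ge1$ it holds because $u\ge0$, however large $\lambda_k$ may be. Since $e^{-t}\le1-t+t^2$ for $t\ge-1$,

$$Pe^{-\lambda_ku}\le1-\lambda_kPu+\lambda_k^2Pu^2\le\exp(-\lambda_kPu+\lambda_k^2Pu^2).$$

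Multiplying by $e^{\lambda_kPu}$ and taking the $n$th power proves (8).

Let $\Delta_k:=\max_{u\in\mathcal U_k}[Wu-\lambda_k\|u\|^2]$. Bounding a maximum by a sum, we get $\mathbb E\exp(n\lambda_k\Delta_k)\le|\mathcal U_k|$ from (8). By Jensen's inequality,

$$\mathbb E\Delta_k\le\frac{\log|\mathcal U_k|}{n\lambda_k}\le\frac{A_o}{1-4^{-\rho}}\,\lambda_k\varepsilon_k^2 . \tag{9}$$

Finally, write $g=(g-g_J)+\sum_{k=0}^Ju_k$ and use $Wu_k\le\Delta_k+\lambda_k\|u_k\|^2$. By (6) and (7), for every $J\ge 0$,

$$\sup_{g\in\mathcal G}\big[Wg-2\lambda\|g\|^2\big]\le\varepsilon_J+\sum_{k=0}^J\big(\Delta_k+9\lambda_k\varepsilon_k^2\big).$$

Take expectations, insert (9), and let $J\to\infty$. Since $\lambda_k\varepsilon_k^2=2^{-k(1-\rho)}\lambda\varepsilon^2$, the resulting series sums to $K\lambda\varepsilon^2$. ■

## Appendix A.

**Proof of the last claim in the Remark.** Fix $\kappa\ge1$ and $0<\rho<1$. Take $m=2$ and $Y=1$ almost surely, so that $f^*=(1,-1)$ and $R^*=0$. Let $X$ take two values $x_0$ and $x_1$, with $Q(\{x_1\})=(1-n^{-1/2})/2$. Let $h$ equal $1$ at $x_0$ and $-1$ elsewhere, and put $\mathcal F_o=\{h,-h\}$. Then $\mathcal F$ consists of $(h,-h)$ and $(-h,h)$, whose risks are $a=1-n^{-1/2}$ and $1+n^{-1/2}$.

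The hypotheses hold with constants that do not depend on $n$. We can take $M=2$. Condition A holds with $\sigma=4$, because $\sum_j\int|f_j-f_j^*|\,dQ=2R(f)\le4$. Conditions B1 and B2 hold with $A=3$, because both entropies vanish for $t\ge2$ and are at most $\log2$ otherwise.

The estimator selects the worse classifier whenever more than half of the $X_i$ equal $x_1$. By the central limit theorem for triangular arrays, the probability of this event tends to $\Phi(-1)>1/8$, where $\Phi$ is the standard normal distribution function. Thus $\mathcal E\ge a+1/(4\sqrt n)$ for all large $n$.

Suppose that $\mathcal E\le\frac{1+\delta}{1-\delta}(a+C_0r_n)$ in all these examples, where $\delta\le1/2$ and $C_0$ does not depend on $n$. Since $a\le1$ and $\frac{1+\delta}{1-\delta}\le1+4\delta\le3$, it follows for large $n$ that

$$\frac1{4\sqrt n}\le4\delta+3C_0r_n .$$

For small $\delta$, choose $n=\lfloor(32\delta)^{-2}\rfloor$. Then $4\delta\le1/(8\sqrt n)$ and $\sqrt n\ge1/(64\delta)$, so

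$$C_0\ \ge\ \frac1{24\,r_n\sqrt n}\ =\ \frac1{24}\,(\sqrt n)^{\frac{1-\rho}{2\kappa-1+\rho}}\ \ge\ \frac1{24}\,(64\delta)^{-\frac{1-\rho}{2\kappa-1+\rho}} .\qquad ■$$
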